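\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
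\newcommand{\ii}{\mathrm{i}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cp}{\operatorname{cap}}

\title{Capacities and the minimax risk of nonparametric regression\\ under Markovian covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study H\"older regression when the covariates are trajectories of a source and a target Markov chain and the loss is integrated against the invariant distribution of the target. Trottner [arXiv:2307.08517] bounded the risk of a Nadaraya--Watson estimator in terms of the invariant distributions and the pseudo spectral gaps. We determine the minimax risk for each individual pair of kernels, reversible or not. It is governed by a capacity of balls, defined through the least asymptotic variance of a density supported in the ball. Our upper bound is attained without knowledge of the kernels. On doubling spaces our lower bound matches it, up to constant factors in the risk and the sample sizes, once the length of each trajectory exceeds its relaxation time by a logarithmic factor. For stationary chains with no mixing assumption, a finite horizon capacity characterizes the accuracy attainable in probability. Explicit rates for random walks show that kernels with the same invariant distribution and the same pseudo spectral gap can have polynomially different minimax risks.
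\end{abstract}

\section{Introduction}\label{sec:intro}
Nonparametric regression asks for an estimate of a function $f^\ast$ from observations $Y_i=f^\ast(X_i)+\xi_i$. One speaks of \emph{covariate shift} when the estimate is judged under a target distribution which some or all of the $X_i$ do not follow. For independent samples the cost of such a shift is well described. Kpotufe and Martinet \cite{km} measure it by a transfer exponent, and Pathak, Ma and Wainwright \cite{pmw} by the similarity measure
\[\rho_h(\mu,\mu')=\int_{\cX}\frac{\mu'(\mathrm{d}x)}{\mu(B(x,h))}.\]
Finer rates, which exploit the local density of the design, are obtained in \cite{sz,zy,zam}.

Our starting point is the work of Trottner \cite{tr}. There the covariates consist of $n_P$ states of a Markov chain with kernel $P$ and $n_Q$ states of an independent chain with kernel $Q$. The chains have invariant distributions $\pi^P,\pi^Q$ and positive pseudo spectral gaps $\gamma^P_{\mathrm{ps}},\gamma^Q_{\mathrm{ps}}$. Put $n=n_P+n_Q$ and $\mu_n=(n_P\pi^P+n_Q\pi^Q)/n$. For a $(\beta,L)$-H\"older function bounded by $M$, noise variance $\sigma^2$ and $n_R\ge1/\gamma^R_{\mathrm{ps}}$, $R\in\{P,Q\}$, the main result \cite[Theorem 4.1]{tr} bounds the risk of the Nadaraya--Watson estimator $\hat f_h$ by
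\begin{equation}\label{eq:old}
\E\|\hat f_h-f^\ast\|^2_{L^2(\pi^Q)}\le L^2h^{2\beta}+\frac{C}{\gamma^P_{\mathrm{ps}}\wedge\gamma^Q_{\mathrm{ps}}}\,\frac{\sigma^2+M^2}{n}\,\rho_h(\mu_n,\pi^Q).
\end{equation}
This bound discounts all observations by one factor, whatever the location and the scale. The recent analysis of deep network estimators under covariate shift in \cite{ko} also summarizes dependence by one effective sample size. In the absence of covariate shift, such a discount is known to be pessimistic for well specified regression \cite{bjnnw,zt}. We are not aware of an earlier result that determines the minimax risk for a general fixed pair $(P,Q)$.

\paragraph{Contribution and organization of the paper}
We replace the mass $\pi^R(B)$ of a ball by the \emph{capacity}
\[\cp^R(B,\theta)=\Big(\tau_R+\inf_g\big\{\theta^{-1}\pi^R(g^2)+V_1^R(g)\big\}\Big)^{-1}.\]
Here $g$ ranges over probability densities with respect to $\pi^R$ that vanish outside $B$, $V_1^R(g)$ is the asymptotic variance of $g$ along the chain, and $\tau_R\le2/\gamma^R_{\mathrm{ps}}$ is the relaxation time of \cite{ch}. The parameter is a signal-to-noise ratio $\theta_h\asymp1\wedge L^2h^{2\beta}/\sigma^2$. Theorem \ref{theo:main} shows that the minimax risk is
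\[\int_{\cX}\int_0^{(M/L)^{1/\beta}}\exp\Big(-\sum_{R\in\{P,Q\}}n_R\cp^R\big(B(x,h),\theta_h\big)\Big)\diff(L^2h^{2\beta})\,\pi^Q(\mathrm{d}x),\]
up to constants in front of the integral and in the exponent. These constants do not depend on the kernels. The upper bound holds for all chains admitted in \cite{tr} and for all sample sizes. The matching lower bound needs a doubling space, such as a closed subset of $\R^{\sd}$, and $n_R\ge\tau_R\log(nM^2/\sigma^2)$ for each observed chain.

For the fixed bandwidth estimator itself, Corollary \ref{cor:fixed} removes the gaps from the term $\rho_h$ in \eqref{eq:old}. Theorem \ref{theo:nogap} drops the relaxation time altogether. It gives upper and lower bounds for arbitrary stationary chains, but in probability rather than in mean square. Like \cite{tr}, we treat $\beta\le1$ and take the smoothness as known.

Section \ref{sec:model} fixes the model. Section \ref{sec:cap} proves two-sided hitting time estimates, which take the place of the Bernstein inequality of \cite{pa} used in \cite{tr}. Section \ref{sec:main} contains the statistical results, and Section \ref{sec:rates} evaluates them in examples.

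Several of our tools have a long history. Hitting probabilities are compared with minimal energies in \cite{bpp}. For reversible chains, extremal formulas for mean hitting times and exponential approximations are found in \cite{af,ab}, and non-reversible variational principles in \cite{gl,hm}. A Bernstein inequality in terms of $\tau_R$ is proved in \cite{hl}. Our bandwidth rule is the design dependent choice of \cite{ga}, compare also the empirical spread function of \cite{sz}. The lower bounds combine Assouad's method with a Whitney type covering.

\paragraph{Notation}
Minima and maxima are written $\wedge$ and $\vee$, and $\log_+=0\vee\log$. The closed ball is $B(x,h)$, and $\mu(g)=\int g\diff\mu$. We use the conventions $1/0=\infty$ and $\inf\emptyset=\infty$. The index $R$ runs over those elements of $\{P,Q\}$ for which $n_R\ge1$, unless stated otherwise.

\section{Covariate shift regression model}\label{sec:model}
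Let $(\cX,d)$ be a complete separable metric space. Let $X^P,X^Q$ be independent Markov chains on $\cX$ with kernels $P,Q$, invariant distributions $\pi^P,\pi^Q$ and initial distributions $\mu^P,\mu^Q$. We assume a warm start, that is, for some $q\in(1,\infty)$ and $\omega\ge1$,
\begin{equation}\label{eq:warm}
\mu^R\ll\pi^R,\qquad\|\mathrm{d}\mu^R/\mathrm{d}\pi^R\|_{L^q(\pi^R)}\le\omega.
\end{equation}
In Sections \ref{sec:cap} and \ref{sec:main}, the letters $c,C$ denote positive constants that depend only on $(q,\omega)$. For stationary chains they are universal.

Let $n_P,n_Q\in\N_0$ with $n=n_P+n_Q\ge1$. We observe
\[(X_1,\dots,X_n)=(X^P_0,\dots,X^P_{n_P-1},X^Q_0,\dots,X^Q_{n_Q-1}),\qquad Y_i=f^\ast(X_i)+\xi_i.\]
Given the covariates, the $\xi_i$ are centered and uncorrelated with variances at most $\sigma^2$, where $\sigma>0$. This contains the model of \cite{tr}. For $\beta\in(0,1]$ and $L,M>0$ let
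\[\mathcal H(\beta,L)=\{f:|f(x)-f(y)|\le Ld(x,y)^\beta\text{ for all }x,y\},\qquad\cF=\{f\in\mathcal H(\beta,L):\|f\|_\infty\le M\}.\]

Lower bounds are proved for \emph{Gaussian noise}, meaning i.i.d.\ $\mathcal N(0,\sigma^2)$ variables $\xi_i$ independent of the covariates. They also use that $\cX$ is \emph{$D$-doubling}: every ball is covered by $D\in\N$ balls of half its radius. No doubling property is required of $\pi^P$ or $\pi^Q$. The minimax risk is
\[\cR=\inf_{\tilde f}\sup_{f^\ast\in\cF}\E\|\tilde f-f^\ast\|^2_{L^2(\pi^Q)}\]
under Gaussian noise. The kernels and initial distributions are fixed here, and $\tilde f$ may depend on them. Finally, we set
\[N(x,h)=\sum_{i=1}^n\one_{B(x,h)}(X_i),\qquad\lambda_h=\frac{L^2h^{2\beta}}{\sigma^2},\qquad\theta_h=1-\e^{-\lambda_h},\qquad h_M=(M/L)^{1/\beta}.\]

\section{Capacities of Markov chains}\label{sec:cap}
Let $Z$ be a Markov chain on $\cX$ with kernel $P$ and invariant distribution $\pi$. We write $\PP^\mu$ for its law when $Z_0\sim\mu$. Norms and inner products are those of $L^2(\pi)$. We put $\bar g=g-\pi(g)$ and denote the subspace of centered functions by $L^2_0$. Following Chatterjee \cite{ch}, the \emph{relaxation time} is
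\[\tau=1\vee\|(I-P)^{-1}\|_{L^2_0\to L^2_0},\]
with $\tau=\infty$ if there is no bounded inverse. With $s_k=\|P^k\|_{L^2_0\to L^2_0}$, the pseudo spectral gap of \cite{pa} is $\gamma_{\mathrm{ps}}=\max_k(1-s_k^2)/k$. The Neumann series gives $\tau\le k/(1-s_k)\le2k/(1-s_k^2)$. Hence $\tau\le2/\gamma_{\mathrm{ps}}$, as observed in \cite{ch}. Periodic chains can have $\tau<\infty$ although $\gamma_{\mathrm{ps}}=0$.

For $z\in[0,1)$, and for $z=1$ if $\tau<\infty$, define
\[V_z(g)=2\langle\bar g,(I-zP)^{-1}\bar g\rangle-\|\bar g\|^2.\]
Let $\varsigma_g$ be the spectral measure of the stationary sequence $(\bar g(Z_k))_k$. Then
\begin{equation}\label{eq:V}
V_z(g)=\int\frac{1-z^2}{|1-z\e^{\ii t}|^2}\,\varsigma_g(\mathrm{d}t)\quad(z<1),\qquad V_1(g)=\|u\|^2-\|Pu\|^2\quad\text{for }u=(I-P)^{-1}\bar g.
\end{equation}
Thus $V_z\ge0$, and $V_1(g)$ is the asymptotic variance of $n^{-1/2}\sum_{k<n}g(Z_k)$.

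\begin{definition}
Let $B$ be a Borel set and $\theta\in(0,1]$. A function $g\in L^2(\pi)$ is a \emph{density on $B$} if $g\ge0$, $\pi(g)=1$ and $g=0$ outside $B$. Let
\[\cE_z(B,\theta)=\inf\{\theta^{-1}\pi(g^2)+V_z(g):g\text{ is a density on }B\}.\]
The \emph{capacity} (for $\tau<\infty$) and the \emph{capacity at horizon $n\in\N$} are
\[\cp(B,\theta)=\frac1{\tau+\cE_1(B,\theta)},\qquad\cp_n(B,\theta)=\frac1{\cE_{1-1/n}(B,\theta)}.\]
\end{definition}

By continuity, the infimum may be restricted to the normalizations of $g_i\one_B$, for a fixed sequence $(g_i)$ that is dense in the nonnegative cone of $L^2(\pi)$. Capacities of balls are therefore measurable in the center, the radius and $\theta$. Every density on $B$ satisfies $\pi(g^2)\ge1/\pi(B)$, with equality for $\one_B/\pi(B)$, and $V_1(g)\le2\tau\pi(g^2)$. Consequently
\begin{equation}\label{eq:crude}
\tfrac14(\theta\wedge\tau^{-1})\,\pi(B)\le\cp(B,\theta)\le\theta\,\pi(B).
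\end{equation}

Let $(\eta_k)_{k\ge0}$ be i.i.d.\ Bernoulli$(\theta)$ variables independent of $Z$, and put
\[T=\inf\{k\ge0:Z_k\in B,\ \eta_k=1\},\qquad N_n=\sum_{k<n}\one_B(Z_k).\]
Then
\begin{equation}\label{eq:laplace}
\PP^\mu(T\ge n)=\E^\mu\big[(1-\theta)^{N_n}\big].
\end{equation}
We first use $T$ to construct a density of small energy.

\begin{lemma}\label{lem:eq}
Let $\pi(B)>0$. Suppose that $z<1$, or that $z=1$, $\tau<\infty$ and $\E^\pi[T^2]<\infty$. Then
\[\cE_z(B,\theta)\le1+\frac{2\,\E^\pi[\sum_{k<T}z^k]}{\E^\pi[z^T]}.\]
\end{lemma}
\begin{proof}
The functions $w(x)=\E^x[\sum_{k<T}z^k]$ and $\psi=\theta\one_B(1+zPw)$ belong to $L^2(\pi)$. Conditioning on the first step gives $w=(1-\theta\one_B)(1+zPw)$. Therefore
\[(I-zP)w=1-\psi,\qquad\psi w=(\theta^{-1}-1)\psi^2.\]
The first identity yields $(I-zP)^{-1}\bar\psi=-\bar w$ and $\pi(\psi)=1-(1-z)\pi(w)=\E^\pi[z^T]>0$. With the second we obtain
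\[V_z(\psi)=2\pi(\psi)\pi(w)+\pi(\psi)^2-(2\theta^{-1}-1)\pi(\psi^2).\]
Since $2\theta^{-1}-1\ge\theta^{-1}$, the density $\psi/\pi(\psi)$ proves the claim.
\end{proof}

The next result is the probabilistic core of the paper.

\begin{proposition}\label{prop:hit}
Let $\tau<\infty$ and let $\mu$ satisfy \eqref{eq:warm}. For all $B$, $\theta\in(0,1]$ and $n\in\N_0$,
\begin{enumerate}
\item $\PP^\mu(T\ge n)\le C\exp(-cn\cp(B,\theta))$;
\item $\PP^\mu(T\ge n)\ge\frac18\exp(-Cn\cp(B,\theta))$, provided that $\tau\cp(B,\theta)\le c$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\pi(B)=0$, the capacity vanishes and $T=\infty$ almost surely. So let $\pi(B)>0$. Set $m=\lceil40\tau\rceil\le41\tau$ and $K_j=j^{-1}\sum_{k=j}^{2j-1}P^k$. On $L^2_0$ we have $K_j=j^{-1}(P^j-P^{2j})(I-P)^{-1}$, so that
\begin{equation}\label{eq:K}
\|K_j\bar f\|\le\|\bar f\|/20,\qquad j\ge m.
\end{equation}
Let $J,J_1,J_2,\dots$ be i.i.d.\ uniform on $\{m,\dots,2m-1\}$ and independent of $(Z,\eta)$. Define
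\[Af(x)=\E^x[f(Z_J);T\ge J],\qquad Gf(x)=\E^x[f(Z_J);T<J],\qquad p=\PP^\pi(T<J)>0.\]
Both operators preserve positivity, and $A+G=K_m$. The Markov property gives $A^j1(x)=\PP^x(T\ge J_1+\dots+J_j)$, and hence
\begin{equation}\label{eq:sandwich}
\PP^x(T\ge2mj)\le A^j1(x)\le\PP^x(T\ge mj).
\end{equation}

\emph{Step 1: an upper bound in terms of $p$.} Let $f\ge0$, $\|f\|=1$ and $\delta=1-\|Af\|^2$. By \eqref{eq:K}, $\|Af\|^2\le\|K_mf\|^2\le1-\|\bar f\|^2/2$. As $0\le\pi(f)\le1$, this gives
\[\|1-f\|^2=2(1-\pi(f))\le2\|\bar f\|^2\le4\delta.\]
Integrating $(Af)^2\le A(f^2)$ gives $\E^\pi[f(Z_J)^2;T<J]\le\delta$. The triangle inequality in $L^2(\PP^\pi)$ now yields $\sqrt p\le\sqrt\delta+\|1-f\|\le3\sqrt\delta$. Thus $\|A\|^2\le1-p/9$, and \eqref{eq:sandwich} implies
\begin{equation}\label{eq:tail}
\PP^\pi(T\ge n)\le\exp\Big(-\frac p{18}\Big\lfloor\frac n{2m}\Big\rfloor\Big)\le2\exp\Big(-\frac{np}{36m}\Big).
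\end{equation}

\emph{Step 2: comparison with the capacity.} We claim that
\begin{equation}\label{eq:pcap}
\tfrac1{820}\cp(B,\theta)\le p/m\le146\cp(B,\theta).
\end{equation}
By \eqref{eq:tail}, $\E^\pi[T^2]<\infty$ and $\E^\pi[T]\le72m/p$. Lemma \ref{lem:eq} gives $\tau+\cE_1(B,\theta)\le\tau+1+144m/p\le146m/p$, which is the second inequality.

For the first, let $g$ be a density on $B$. Put $E=\theta^{-1}\pi(g^2)+V_1(g)$ and $u=(I-P)^{-1}\bar g$. Under $\PP^\pi$, the usual martingale decomposition through the Poisson equation reads
\[S_k:=\sum_{i<k}\theta^{-1}\eta_ig(Z_i)=k+W_k+u(Z_0)-u(Z_k),\]
where
\[W_k=\sum_{i<k}\big(u(Z_{i+1})-Pu(Z_i)+(\theta^{-1}\eta_i-1)g(Z_i)\big).\]
By \eqref{eq:V}, the increments of the martingale $W$ have variance $V_1(g)+(\theta^{-1}-1)\pi(g^2)\le E$. The size of $u(Z_0)-u(Z_k)$ is not controlled by $E$, so we use only its sign. Let $l=\lceil10E/m\rceil$ and $j=lm$, and let $J'$ be independent and uniform on $\{j,\dots,2j-1\}$. Chebyshev's inequality gives
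\[\PP^\pi(W_{J'}\le-J')\le E/j\le\tfrac1{10}.\]
Let $u_0$ be a median of $u$ under $\pi$. By \eqref{eq:K},
\[\PP^\pi\big(u(Z_0)\ge u(Z_{J'})\big)\ge\langle\one_{\{u\ge u_0\}},K_j\one_{\{u\le u_0\}}\rangle\ge\tfrac14-\tfrac1{20}=\tfrac15.\]
Hence $S_{J'}>0$ with probability at least $1/10$. On that event $T<2lm$, because $g$ vanishes outside $B$. Stationarity and a union bound give $1/10\le2l\,\PP^\pi(T<m)\le2lp$. Therefore
\[m/p\le20lm\le200E+20m\le820(\tau+E),\]
and minimizing over $g$ proves \eqref{eq:pcap}. Part (i) follows from \eqref{eq:tail}, \eqref{eq:pcap} and H\"older's inequality $\PP^\mu(T\ge n)\le\omega\,\PP^\pi(T\ge n)^{1-1/q}$.

\emph{Step 3: the lower bound.} Let $\Lambda=(2\omega^q)^{1/(q-1)}$. By \eqref{eq:pcap}, a small enough $c$ in (ii) ensures $p\le400^{-2}\wedge(64\Lambda)^{-1}$. We have $0\le G1\le1$ and $\pi(G1)=p$, so $\|G1\|\le\sqrt p$. The Cauchy--Schwarz inequality gives $|\pi(Gf)|\le\sqrt p\,\|f\|$.

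For $\|f\|=1$ let $f_1=|f|\one_{\{|f|>20\}}$. Then $|Gf|\le20\,G1+K_mf_1$ and $\pi(f_1)\le1/20$. By \eqref{eq:K} it follows that $\|Gf\|\le20\sqrt p+1/10\le3/20$. Hence $\|Aw\|\le\|w\|/5$ for $w\in L^2_0$.

Write $A^j1=a_j+w_j$ with $a_j\ge0$ and $w_j\in L^2_0$. From $A=K_m-G$ we get
\[a_{j+1}\ge(1-p)a_j-\sqrt p\,\|w_j\|,\qquad\|w_{j+1}\|\le\sqrt p\,a_j+\|w_j\|/5.\]
If $\|w_j\|\le2\sqrt p\,a_j$, then $a_{j+1}\ge(1-3p)a_j$ and $\|w_{j+1}\|\le\frac75\sqrt p\,a_j\le2\sqrt p\,a_{j+1}$. Since $a_0=1$ and $w_0=0$, these inequalities hold for all $j$.

Let $\phi=\mathrm{d}\mu/\mathrm{d}\pi$ and $\phi_\Lambda=\phi\one_{\{\phi\le\Lambda\}}$. Then $\pi(\phi_\Lambda)\ge1-\omega^q\Lambda^{1-q}=1/2$ and $\|\phi_\Lambda\|^2\le\Lambda$. For $j=\lceil n/m\rceil$, \eqref{eq:sandwich} gives
\[\PP^\mu(T\ge n)\ge\langle\phi_\Lambda,A^j1\rangle\ge a_j\big(\tfrac12-2\sqrt{\Lambda p}\big)\ge\tfrac14(1-3p)^j\ge\tfrac18\e^{-4np/m}.\]
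Together with \eqref{eq:pcap} this proves (ii).
\end{proof}

When $\tau$ may be infinite, the following weaker estimates remain.

\begin{lemma}\label{lem:nogap}
For every kernel with invariant distribution $\pi$ and all $B$, $\theta\in(0,1]$, $n\in\N$, $j\in\N_0$,
\[\E^\pi\Big[1\wedge\frac1{\theta N_n}\Big]\le\frac{36}{n\cp_n(B,\theta)},\qquad\PP^\pi(T\ge j)\ge\frac1{1+2n\cp_n(B,\theta)}-\frac jn.\]
\end{lemma}
\begin{proof}
Again we may assume $\pi(B)>0$. Let $z=1-1/n$, let $g$ be a density on $B$, and write $S(g)=\sum_{k<n}g(Z_k)$. We have $|\sum_{k<n}\e^{\ii kt}|\,|1-z\e^{\ii t}|\le3$ and $1-z^2\ge1/n$. So \eqref{eq:V} gives $\operatorname{Var}S(g)\le9nV_z(g)$. Moreover $S(g)^2\le N_nS(g^2)$ by the Cauchy--Schwarz inequality. Therefore
\[\E^\pi\Big[1\wedge\frac1{\theta N_n}\Big]\le\PP^\pi\big(S(g)<n/2\big)+\frac{4\,\E^\pi[S(g^2)]}{\theta n^2}\le\frac{36V_z(g)+4\theta^{-1}\pi(g^2)}n,\]
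which gives the first claim.

Let $s=\E^\pi[z^T]$. Lemma \ref{lem:eq} states that $\cE_z(B,\theta)\le1+2n(1-s)/s$. Hence $2n\cp_n(B,\theta)\ge s/(1-s+s/n)\ge zs/(1-zs)$, and
\[\frac1{1+2n\cp_n(B,\theta)}\le1-zs=\E^\pi[1-z^{T+1}]\le\PP^\pi(T\ge j)+\frac jn.\qedhere\]
\end{proof}

\section{Minimax analysis of the Nadaraya--Watson estimator under covariate shift}\label{sec:main}
Let $\hat f_h(x)$ be the average of those $Y_i$ with $X_i\in B(x,h)$, and $\hat f_h(x)=0$ if $N(x,h)=0$. We choose the bandwidth locally and set
\[H(x)=\min\{h>0:\lambda_hN(x,h)\ge1\},\qquad\hat f(x)=\hat f_{H(x)}(x)\,\one_{\{H(x)\le h_M\}}.\]
The minimum exists because $N(x,\cdot)$ is nondecreasing and right continuous. The estimator $\hat f$ uses neither the kernels nor the order of the observations. Let $\nu$ be the measure $\pi^Q(\mathrm{d}x)\otimes\mathrm{d}(L^2h^{2\beta})$ on $\cX\times(0,h_M]$, which has total mass $M^2$. Define
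\[\Phi(s_P,s_Q)=\int\exp\Big(-\sum_Rs_R\cp^R\big(B(x,h),\theta_h\big)\Big)\,\nu(\mathrm{d}x,\mathrm{d}h).\]

\begin{theorem}\label{theo:main}
Suppose that $\tau_R<\infty$ whenever $n_R\ge1$.
\begin{enumerate}
\item For all sample sizes,
\[\sup_{f^\ast\in\cF}\E\|\hat f-f^\ast\|^2_{L^2(\pi^Q)}\le C\,\Phi(cn_P,cn_Q).\]
\item Let $\ell_n=\log_+(nM^2/\sigma^2)$. Put $\bar n_R=n_R\vee\tau_R\ell_n$ if $n_R\ge1$, and $\bar n_R=0$ otherwise. If $\cX$ is $D$-doubling, then
\[\cR\ge cD^{-6}\,\Phi(C\bar n_P,C\bar n_Q).\]
\end{enumerate}
In particular, if $\cX$ is $D$-doubling and each observed chain satisfies $n_R\ge\tau_R\ell_n$, then
\[cD^{-6}\,\Phi(Cn_P,Cn_Q)\le\cR\le C\,\Phi(cn_P,cn_Q).\]
\end{theorem}
\begin{proof}
Let $T^R$ be the time $T$ of Section \ref{sec:cap} for the chain $X^R$, the set $B(x,h)$ and $\theta=\theta_h$. By \eqref{eq:laplace} and independence of the chains,
\begin{equation}\label{eq:U}
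U(x,h):=\E\big[\e^{-\lambda_hN(x,h)}\big]=\prod_R\PP^{\mu^R}(T^R\ge n_R).
\end{equation}

(i) Condition on the covariates and write $H=H(x)$. If $H\le h_M$, the squared bias of $\hat f(x)$ is at most $L^2H^{2\beta}$, and its variance is at most $\sigma^2/N(x,H)\le L^2H^{2\beta}$. If $H>h_M$, the squared error is at most $M^2=L^2h_M^{2\beta}$. Also, $\PP(H>h)=\PP(\lambda_hN(x,h)<1)\le\e\,U(x,h)$. Thus
\[\E\|\hat f-f^\ast\|^2_{L^2(\pi^Q)}\le2\int\E\big[L^2(H(x)\wedge h_M)^{2\beta}\big]\,\pi^Q(\mathrm{d}x)\le2\e\int U\diff\nu.\]
The claim follows from \eqref{eq:U} and Proposition \ref{prop:hit}(i).

(ii) A hard regression function has to be chosen before the trajectories are drawn, so a fixed design lower bound cannot simply be averaged. We use one prior for each level set of $U$. For $y\in(0,1)$ let
\[r_y(x)=\sup\{h\in(0,h_M]:U(x,h)\ge y\}.\]
Since $U(x,h)\ge\e^{-n\lambda_h}$, we have $\inf r_y>0$. If $h'+d(x,x')\le h$, then $B(x',h')\subset B(x,h)$ and $\lambda_{h'}\le\lambda_h$, so $U(x',h')\ge U(x,h)$. It follows that $r_y$ is $1$-Lipschitz, that $U(x,r_y(x)/2)\ge y$, and that $\nu(U\ge y)=\int L^2r_y^{2\beta}\diff\pi^Q$. Lemma \ref{lem:prior} with $r=r_y/2$ therefore gives
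\[\cR\ge\frac y{4D^6}\int\frac{L^2(r_y/2)^{2\beta}}{100}\diff\pi^Q\ge\frac{y\,\nu(U\ge y)}{1600D^6}.\]
Integrating over $y\in(0,1)$, we obtain
\begin{equation}\label{eq:U2}
\cR\ge\frac1{3200D^6}\int U^2\diff\nu.
\end{equation}

Let $c_0,C_0$ be the constants of Proposition \ref{prop:hit}(ii), and let $C=2C_0\vee c_0^{-1}$. Fix $(x,h)$ and abbreviate $\cp^R=\cp^R(B(x,h),\theta_h)$. If $\tau_R\cp^R\le c_0$ for every observed chain, then $U\ge\frac1{64}\exp(-C_0\sum_Rn_R\cp^R)$. Otherwise $C\bar n_R\cp^R\ge\ell_n$ for some $R$. In both cases
\[\exp\Big(-C\sum_R\bar n_R\cp^R\Big)\le64^2\,U(x,h)^2+\e^{-\ell_n}.\]
The bound $U\ge\e^{-n\lambda_h}$ also gives
\[\int U^2\diff\nu\ge\int_0^{M^2}\e^{-2nt/\sigma^2}\diff t\ge\e^{-2}\Big(M^2\wedge\frac{\sigma^2}n\Big)=\e^{-2}M^2\e^{-\ell_n}.\]
Hence $\Phi(C\bar n_P,C\bar n_Q)\le(64^2+\e^2)\int U^2\diff\nu$, and \eqref{eq:U2} finishes the proof.
\end{proof}

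Even the crude estimate \eqref{eq:crude} improves \eqref{eq:old}, for the same estimator and without any condition on the sample sizes.

\begin{corollary}\label{cor:fixed}
Let $\tau=\max_R\tau_R<\infty$. For all $f^\ast\in\mathcal H(\beta,L)$ and $h>0$,
\begin{align*}
\E\|\hat f_h-f^\ast\|^2_{L^2(\pi^Q)}&\le L^2h^{2\beta}+\frac{C\sigma^2}n\rho_h(\mu_n,\pi^Q)\\
&\quad+C\int\big(\sigma^2+f^\ast(x)^2\big)\exp\Big(-\frac{cn\mu_n(B(x,h))}\tau\Big)\,\pi^Q(\mathrm{d}x).
\end{align*}
\end{corollary}
\begin{proof}
Write $N=N(x,h)$ and $s=n\mu_n(B(x,h))$. Conditioning on the covariates gives
\[\E\big[(\hat f_h(x)-f^\ast(x))^2\big]\le L^2h^{2\beta}+f^\ast(x)^2\,\PP(N=0)+2\sigma^2\,\E\big[(1+N)^{-1}\big].\]
By Proposition \ref{prop:hit}(i) and \eqref{eq:crude}, $\E[(1-\theta)^N]\le C\exp(-c(\theta\wedge\tau^{-1})s)$. The case $\theta=1$ bounds $\PP(N=0)$. Furthermore,
\[\E\big[(1+N)^{-1}\big]=\int_0^1\E\big[(1-\theta)^N\big]\diff\theta\le\frac C{cs}+C\e^{-cs/\tau}.\]
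It remains to integrate over $x$.
\end{proof}

\begin{remark}
Using $\e^{-t}\le1/t$ and $\tau_R\le2/\gamma^R_{\mathrm{ps}}$ in Corollary \ref{cor:fixed} recovers \eqref{eq:old} up to the value of $C$. More generally it recovers the integral of the pointwise bound proved in \cite{tr}, in which the weight $f^\ast(x)^2$ stands inside the integral defining $\rho_h$. The statement of \cite[Theorem 4.1]{tr} has the product $\pi^Q(|f^\ast|^2)\rho_h$ instead, which is too small in general. Indeed, take i.i.d.\ covariates on $\{0,1\}$ with mass $n^{-2}$ at $1$, let $f^\ast=\one_{\{1\}}$, and let $h,\sigma\downarrow0$. The risk is then of order $n^{-2}$, whereas $\pi^Q(|f^\ast|^2)\rho_h/n=2n^{-3}$. This is why \eqref{eq:old} is stated with $M^2$.
\end{remark}

We now allow $\tau_P=\tau_Q=\infty$. The counterpart of $\rho_h(\mu_n,\pi^Q)/n$ is then
\[\varrho_h(n_P,n_Q)=\int\frac{\pi^Q(\mathrm{d}x)}{1+\sum_Rn_R\cp^R_{n_R}(B(x,h),\theta_h)}.\]
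If $\varrho_h$ is small, accuracy of order $Lh^\beta$ is attained on most of the target mass. If it stays bounded away from zero after the sample sizes are multiplied by a large constant, every estimator makes errors of this order on a fixed fraction of the target mass.

\begin{theorem}\label{theo:nogap}
Let $P,Q$ be arbitrary Markov kernels with invariant distributions $\pi^P,\pi^Q$, and let both chains be stationary.
\begin{enumerate}
\item For all $f^\ast\in\mathcal H(\beta,L)$ and $h>0$,
\[\E\big[\pi^Q\big(|\hat f_h-f^\ast|\ge2Lh^\beta\big)\big]\le73\,\varrho_h(n_P,n_Q).\]
\item Let $\cX$ be $D$-doubling and the noise Gaussian. For every estimator $\tilde f$, all $h\in(0,h_M]$ and all $k\in\N$,
\[\sup_{f^\ast\in\cF}\E\big[\pi^Q\big(|\tilde f-f^\ast|\ge Lh^\beta/10\big)\big]\ge\frac1{4D^6}\Big(\varrho_h(kn_P,kn_Q)^2-\frac2k\Big).\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given the covariates and $N(x,h)\ge1$, the bias of $\hat f_h(x)$ is at most $Lh^\beta$. Chebyshev's inequality and $\theta_h\le\lambda_h$ give
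\[\PP\big(|\hat f_h(x)-f^\ast(x)|\ge2Lh^\beta\big)\le\E\Big[1\wedge\frac1{\theta_hN(x,h)}\Big]=:y.\]
We have $y\le1$, and Lemma \ref{lem:nogap} gives $y\,n_R\cp^R_{n_R}(B(x,h),\theta_h)\le36$ for each $R$. Add these inequalities, solve for $y$ and integrate over $x$.

(ii) Let $\kappa_R=kn_R\cp^R_{kn_R}(B(x,h),\theta_h)$, with $\kappa_R=0$ if $n_R=0$. By \eqref{eq:U} and Lemma \ref{lem:nogap} at horizon $kn_R$,
\[U(x,h)\ge\frac1{(1+2\kappa_P)(1+2\kappa_Q)}-\frac2k\ge\frac1{(1+\kappa_P+\kappa_Q)^2}-\frac2k.\]
Apply Lemma \ref{lem:prior} with $r\equiv h$, integrate over $x$ and use Jensen's inequality.
\end{proof}

\section{Explicit rates}\label{sec:rates}
In this section $L=M=\sigma=1$, so that $h_M=1$ and $\theta_h\asymp h^{2\beta}$ for $h\le1$. The constants hidden in $\lesssim$ and $\asymp$ do not depend on $h$, on the sample sizes, on the relaxation times or on the step parameters $\Delta$ below.

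\subsection{Chains whose invariant distributions form an \texorpdfstring{$\alpha$}{alpha}-family}
We begin with the polynomial growth condition on $\rho_h$ studied in \cite{pmw,tr}.

\begin{proposition}\label{prop:alpha}
Suppose that $\tau_R<\infty$ and $\rho_h(\pi^R,\pi^Q)\lesssim h^{-\alpha_R}$ for $h\le1$, where $\alpha_R>0$ and $\alpha_R\ne2\beta$. Then
\[\sup_{f^\ast\in\cF}\E\|\hat f-f^\ast\|^2_{L^2(\pi^Q)}\lesssim\min_R\Big\{n_R^{-\frac{2\beta}{2\beta+\alpha_R}}+\Big(\frac{\tau_R}{n_R}\Big)^{1\wedge\frac{2\beta}{\alpha_R}}\Big\}.\]
\end{proposition}
\begin{proof}
Keep only one chain in $\Phi$. By \eqref{eq:crude} and $\e^{-y}\le1\wedge y^{-1}$,
\[\Phi(cn_P,cn_Q)\lesssim\int_0^11\wedge\frac{(h^{-2\beta}+\tau_R)h^{-\alpha_R}}{n_R}\diff(h^{2\beta}).\]
Now apply $\int_0^1(1\wedge\varepsilon t^{-s})\diff t\lesssim\varepsilon^{1\wedge1/s}$, valid for fixed $0<s\ne1$, to both terms.
\end{proof}

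For the same choice of $R$, optimizing \eqref{eq:old} gives only $(\gamma n_R)^{-2\beta/(2\beta+\alpha_R)}$, where $\gamma=\gamma^P_{\mathrm{ps}}\wedge\gamma^Q_{\mathrm{ps}}$.

\subsection{Random walks on the torus}
Proposition \ref{prop:alpha} still ignores how a chain moves. The next examples use the capacity itself. From here on, $\pi$ without a superscript is the circle constant.

Equip $\T^{\sd}=\R^{\sd}/\Z^{\sd}$ with the maximum metric, which is doubling. Consider a random walk started from its invariant uniform distribution, whose increments have characteristic function $\varphi(k)$, $k\in\Z^{\sd}$. The characters diagonalize the kernel, so
\begin{equation}\label{eq:fourier}
\tau=1\vee\sup_{k\ne0}\frac1{|1-\varphi(k)|},\qquad V_z(g)=\sum_{k\ne0}|\hat g(k)|^2v_z(k),\qquad v_z(k)=\frac{1-z^2|\varphi(k)|^2}{|1-z\varphi(k)|^2},
\end{equation}
where $\hat g(k)$ are the Fourier coefficients. Let $|k|$ be the Euclidean norm. We use two facts for $h\le1$. First, rescaling a smooth bump gives a density $g_h$ on $B(x,h)$ with
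\begin{equation}\label{eq:bump}
\|g_h\|^2\lesssim h^{-\sd},\qquad|\hat g_h(k)|\lesssim(1+h|k|)^{-2\sd}.
\end{equation}
Second, since $\cos t\ge1/2$ for $|t|\le\pi/3$, every density $g$ on $B(x,h)$ satisfies
\begin{equation}\label{eq:any}
\|g\|^2\ge(2h)^{-\sd},\qquad|\hat g(k)|\ge1/2\quad\text{if }|k|_1\le1/(6h).
\end{equation}

For $a\in[0,2]$ with $a<\sd$, $\Delta\in(0,1]$ and $b\in\R^{\sd}$, define the \emph{$(a,\Delta,b)$-walk} by
\[\varphi(k)=\exp\big(-\Delta|k|^a+2\pi\ii\,k\cdot b\big),\qquad k\ne0.\]
For $a>0$ its steps are isotropic $a$-stable, shifted by $b$. For $a=0$ it jumps to a uniform point with probability $1-\e^{-\Delta}$ and moves by $b$ otherwise. Its pseudo spectral gap is $1-\e^{-2\Delta}$, whatever $a$ and $b$ are.

Let $\langle t\rangle$ be the distance from $t$ to $\Z$. We call $b$ \emph{badly approximable} if $\inf_{k\ne0}|k|^{\sd}\langle k\cdot b\rangle>0$. A classical example is $b=(2^{i/(\sd+1)})_{1\le i\le\sd}$. That an irrational drift can shorten the relaxation time is shown for discrete tori in \cite{ch}.

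\begin{proposition}\label{prop:torus}
Let $n\ge2$.
\begin{enumerate}
\item Let $X^P$ be the $(a_P,\Delta_P,0)$-walk on $\cX=\T^{\sd_P}$. Let $X^Q$ be the $(a_Q,\Delta_Q,0)$-walk on the subtorus $\T^{\sd_Q}\times\{0\}$, where $1\le\sd_Q\le\sd_P$. If $n_R\Delta_R\ge1\vee\log n$ for each observed chain, then
\[\cR\asymp\min_R\Big\{n_R^{-\frac{2\beta}{2\beta+\sd_R}}+(n_R\Delta_R)^{-\frac{2\beta}{\sd_R-a_R}}\Big\}.\]
\item Let $X^P$ be the $(a,\Delta,b)$-walk on $\T^{\sd}$, for a fixed badly approximable $b$. Let $n_Q=0$ and let $\pi^Q$ be arbitrary. If $n\ge C'\Delta^{-\sd/(\sd+a)}\log n$ for a large enough constant $C'$, then $\cR\asymp n^{-2\beta/(2\beta+\sd)}$.
\end{enumerate}
In both cases $\hat f$ attains the rate.
\end{proposition}
\begin{proof}
(i) Drop the index $R$ and let $x$ lie in the subtorus. By \eqref{eq:fourier}, $\tau\asymp\Delta^{-1}$ and $v_1(k)\asymp1+(\Delta|k|^a)^{-1}$. As $a<\sd$,
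\[\sum_{k\ne0}\frac{|k|^{-a}}{(1+h|k|)^{4\sd}}\lesssim h^{a-\sd}\lesssim1+\sum_{0<|k|_1\le1/(6h)}|k|^{-a}.\]
So \eqref{eq:bump} and \eqref{eq:any} give
\[\cp(B(x,h),\theta_h)^{-1}\asymp h^{-2\beta-\sd}+\Delta^{-1}h^{a-\sd}.\]
The assumption on the sample sizes implies $\bar n_R\asymp n_R$. Both exponents in Theorem \ref{theo:main} are therefore of the order of
\[\kappa(h)=\max_Rn_R\big(h^{2\beta+\sd_R}\wedge\Delta_Rh^{\sd_R-a_R}\big).\]
Let $h_\ast\le1$ solve $\kappa(h_\ast)=1$. With $\varepsilon=\min_R(\sd_R-a_R)$, we have $\kappa\le1$ below $h_\ast$ and $\kappa(h)\ge(h/h_\ast)^\varepsilon$ above $h_\ast$. Hence $\int_0^1\e^{-s\kappa(h)}\diff(h^{2\beta})\asymp h_\ast^{2\beta}$ for every fixed $s>0$. This is the stated rate.

(ii) Put $\varepsilon_k=1\wedge\Delta|k|^a$. Then $|1-\varphi(k)|\gtrsim\varepsilon_k+\langle k\cdot b\rangle$ and $1-|\varphi(k)|^2\lesssim\varepsilon_k$. Since $\varepsilon_k+|k|^{-\sd}\ge\Delta^{\sd/(\sd+a)}$, we obtain $\tau\lesssim\Delta^{-\sd/(\sd+a)}$.

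On the shell $\mathcal S_j=\{k:2^j\le|k|<2^{j+1}\}$, the points $k\cdot b$ modulo $1$ have distance $\gtrsim2^{-j\sd}$ from each other and from $0$. Therefore
\begin{equation}\label{eq:shell}
\text{the $i$-th smallest of the numbers }\langle k\cdot b\rangle,\ k\in\mathcal S_j,\text{ is }\gtrsim i\,2^{-j\sd}.
\end{equation}
On $\mathcal S_j$ we also have $\varepsilon_k\asymp\varepsilon:=1\wedge\Delta2^{ja}$. Thus
\[\sum_{k\in\mathcal S_j}v_1(k)\lesssim\sum_{i\ge1}\frac\varepsilon{\varepsilon^2+i^22^{-2j\sd}}\lesssim2^{j\sd}.\]
By \eqref{eq:bump} it follows that $V_1(g_h)\lesssim\sum_j2^{j\sd}(1+h2^j)^{-4\sd}\lesssim h^{-\sd}$. Together with \eqref{eq:any} this gives $\cp(B(x,h),\theta_h)^{-1}\asymp\tau+h^{-2\beta-\sd}$. Theorem \ref{theo:main}(i) now bounds the risk by a multiple of $n^{-2\beta/(2\beta+\sd)}+\e^{-c'n/\tau}$ for some $c'>0$. The last term is at most $1/n$ if $C'$ is large. As $\bar n_P\lesssim n$, Theorem \ref{theo:main}(ii) gives the matching lower bound.
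\end{proof}

\begin{remark}
Take $\sd=3$, $\beta=1$, $n_Q=0$ and $\Delta=n^{-9/10}$. The following three source chains share their invariant distribution and their pseudo spectral gap.
\begin{center}
\begin{tabular}{lcc}
source chain & best bound of the form \eqref{eq:old} & minimax risk\\\hline
$a=0$, $b=0$ & $n^{-1/25}$ & $n^{-1/15}$\\
$a=2$, $b=0$ & $n^{-1/25}$ & $n^{-1/5}$\\
$a=2$, $b$ badly approximable & $n^{-1/25}$ & $n^{-2/5}$
\end{tabular}
\end{center}
So no bound that involves only invariant distributions and pseudo spectral gaps can be sharp for all kernels.
\end{remark}

We close with a fixed kernel that has no gap, and for which dependence changes the exponent of $n$.

\begin{example}
Let $X^P$ move by $b$ or $-b$ with equal probability, where $b$ is badly approximable. Let $n_Q=0$ and let $\pi^Q$ be arbitrary. Here $\varphi(k)=\cos(2\pi k\cdot b)$ and $\tau=\infty$. Put $z=1-1/n$.

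We have $v_z(k)\lesssim\langle k\cdot b\rangle^{-2}$. By \eqref{eq:shell}, its sum over $\mathcal S_j$ is $\lesssim2^{2j\sd}$, so \eqref{eq:bump} gives $V_z(g_h)\lesssim h^{-2\sd}$. Conversely, for small $h$ the pigeonhole principle provides $k\ne0$ with $|k|_1\le1/(6h)$ and $\langle k\cdot b\rangle\lesssim h^{\sd}$. For this $k$ we have $v_z(k)\gtrsim(n^{-1}+h^{2\sd})^{-1}$. By \eqref{eq:any}, the same lower bound holds for $V_z(g)$, for every density $g$ on $B(x,h)$. Taking the term $\theta_h^{-1}\|g\|^2$ into account, we find for small $h$ that
\[\varrho_h(n,0)\asymp\frac1{1+nh^s},\qquad s=\sd+(\sd\vee2\beta).\]

Now apply Theorem \ref{theo:nogap}(i) with $h$ a large multiple of $n^{-1/s}$, and Theorem \ref{theo:nogap}(ii) with a large fixed $k\in\N$ and $h=(kn)^{-1/s}$. They show that the optimal rate in probability is $n^{-\beta/s}$. For $\sd\le2\beta$ this is the rate $n^{-\beta/(2\beta+\sd)}$ of independent uniform covariates. For $\sd>2\beta$ it is the slower rate $n^{-\beta/(2\sd)}$.
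\end{example}

\appendix
\section{Auxiliary results}
Both lower bounds rest on the following prior, whose construction does not involve the design. Recall that $U(x,h)=\E[\e^{-\lambda_hN(x,h)}]$.

\begin{lemma}\label{lem:prior}
Let $\cX$ be $D$-doubling and the noise Gaussian. Let $r\colon\cX\to(0,h_M]$ be $1$-Lipschitz with $\inf r>0$. There is a random $f^\ast\in\cF$, independent of the covariates and the noise, such that every estimator $\tilde f$ satisfies
\[\PP\big(|\tilde f(x)-f^\ast(x)|\ge Lr(x)^\beta/10\big)\ge\frac{U(x,r(x))}{4D^6},\qquad x\in\cX.\]
\end{lemma}
\begin{proof}
Choose $\mathcal Z\subset\cX$ maximal subject to $d(z,z')>(r(z)\vee r(z'))/5$ for distinct $z,z'\in\mathcal Z$. This set is countable, because $\cX$ is separable and $\inf r>0$.

Call distinct $z,z'\in\mathcal Z$ neighbors if $B(z,r(z)/2)$ and $B(z',r(z')/2)$ intersect. In that case $|r(z)-r(z')|\le d(z,z')\le(r(z)+r(z'))/2$, which implies $d(z,z')\le2r(z)$ and $r(z')\ge r(z)/3$. So $z$ and its neighbors lie in $B(z,2r(z))$ and have mutual distances greater than $r(z)/15$. This ball is covered by $D^6$ balls of radius $r(z)/32$, each containing at most one of these points. Hence $z$ has fewer than $D^6$ neighbors. A greedy procedure colors $\mathcal Z$ with $D^6$ colors so that neighbors have different colors.

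Let $\phi_z=L\,(r(z)/2-d(\cdot,z))_+^\beta\in\cF$. Draw a color $\chi$ uniformly, draw independent Bernoulli$(1/2)$ variables $\epsilon_z$, and set
\[f^\ast=\sum_{z\text{ of color }\chi}\epsilon_z\phi_z.\]
The summands are nonnegative and have disjoint supports. The sum is thus their supremum, and $f^\ast\in\cF$.

Fix $x$. By maximality, some $z\in\mathcal Z$ satisfies $d(x,z)\le(r(x)\vee r(z))/5\le(r(z)+d(x,z))/5$. Then $d(x,z)\le r(z)/4$ and $\frac34r(z)\le r(x)\le\frac54r(z)$. It follows that
\[\phi_z(x)\ge Lr(x)^\beta/5,\qquad\phi_z\le Lr(x)^\beta\one_{B(x,r(x))}.\]
With probability $D^{-6}$, $\chi$ is the color of $z$. Condition on this event, on the covariates and on $(\epsilon_{z'})_{z'\ne z}$. The two values of $\epsilon_z$ give Gaussian laws $\PP_0,\PP_1$ for the responses, with Kullback--Leibler divergence
\[\mathrm{KL}=\frac1{2\sigma^2}\sum_{i=1}^n\phi_z(X_i)^2\le\lambda_{r(x)}N(x,r(x)).\]
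Every real number is at distance at least $Lr(x)^\beta/10$ from one of the two possible values of $f^\ast(x)$. The conditional probability of such an error is therefore at least $\frac12\int\mathrm{d}\PP_0\wedge\mathrm{d}\PP_1$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{ts} states that $\int\mathrm{d}\PP_0\wedge\mathrm{d}\PP_1\ge\frac12\e^{-\mathrm{KL}}$. Taking expectations proves the claim.
\end{proof}

\end{document}
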